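# A SHORT PROOF OF THE DIRECTIONAL KUHN-TUCKER THEOREM FOR QUASIDIFFERENTIABLE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quasidifferentiable program in $\mathbb R^n$ with finitely many inequality constraints, the inactive ones being continuous at the point in question. N. Dinh and L. A. Tuan proved that a local solution at which the program is regular is a directional Kuhn-Tucker point. We prove this theorem, under the same assumptions, by showing that the shortest vector of one compact convex set is zero. No theorem of the alternative and no reformulation of regularity is invoked. The converse under directional $\eta$-invexity is included for completeness.

*Mathematics Subject Classification.* 90C30, 90C46, 49J52.

*Key words and phrases.* Quasidifferentiable program, directional Kuhn-Tucker point, regularity, vector of least norm.

## 1. Introduction

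Optimality conditions have accompanied quasidifferential calculus since the papers of V. F. Demyanov, A. M. Rubinov and L. N. Polyakova [5], [6]. In this theory one vector of Lagrange multipliers is usually not enough. The multipliers may be allowed to depend on elements of the superdifferentials (see [9], [10], [12]) or on the direction. A Fritz John rule of the second kind is due to B. D. Craven [2]. The Kuhn-Tucker rule is the main theorem of Dinh and Tuan [8, Theorem 3.2], and their strong duality theorems rest on it.

The purpose of this note is to simplify the proof of that theorem. In [8] two theorems of the alternative are applied. One produces Fritz John multipliers. The other turns regularity into a Slater-type condition, which is then used to show that the multiplier of the objective is positive. We obtain the multipliers as the weights of a convex combination equal to zero. Regularity, as it is defined, says that such a combination must give positive weight to the objective. Thus the second half of the argument is not needed, and the first half reduces to expanding a square. The ingredients are classical, and only their arrangement is our contribution (see Remarks 3.1 and 3.2).

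We finish this section with the standing assumptions. Section 2 contains the definitions. Section 3 gives the proof, some by-products, a comparison with earlier arguments, and the converse.

A function $h:\mathbb R^n\to\mathbb R$ is *quasidifferentiable* at $x_0$ if there are nonempty compact convex sets $\underline\partial h(x_0),\overline\partial h(x_0)\subset\mathbb R^n$, its subdifferential and superdifferential, such that for every $d\in\mathbb R^n$

$$h'(x_0,d):=\lim_{t\downarrow0}\frac{h(x_0+td)-h(x_0)}{t}=\max_{v\in\underline\partial h(x_0)}\langle d,v\rangle+\min_{w\in\overline\partial h(x_0)}\langle d,w\rangle. \tag{1.1}$$

For $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ we study the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{P}$$

Denote its feasible set by $S$, fix $x_0\in S$, and write

$$I(x_0)=\{i\in\{1,\dots,m\}\mid g_i(x_0)=0\},\qquad g_0=f,\qquad J=\{0\}\cup I(x_0).$$

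As in [8], all the functions are assumed quasidifferentiable at $x_0$, and the inactive constraints are assumed continuous at $x_0$. For each function one pair of sets satisfying (1.1) is fixed. The norm is Euclidean.

## 2. Kuhn-Tucker points and regularity for (P)

The following notions are those used in [8, Section 2].

**Definition 2.1.** We call $x_0$ a *directional Kuhn-Tucker point* of (P) if to each $r\in\mathbb R^n$ there corresponds $\lambda(r)\in\mathbb R^m_+$ with

$$f'(x_0,r)+\sum_{i=1}^m\lambda_i(r)g_i'(x_0,r)\ge0,\qquad \lambda_i(r)g_i(x_0)=0\quad(i=1,\dots,m). \tag{2.1}$$

**Definition 2.2.** We call $x_0$ a *Kuhn-Tucker point* of (P) if, for every choice of $w_i\in\overline\partial g_i(x_0)$, $i\in J$,

$$-w_0\in\underline\partial f(x_0)+\sum_{i\in I(x_0)}\operatorname{cone}\big(\underline\partial g_i(x_0)+w_i\big), \tag{2.2}$$

where $\operatorname{cone}A=\{ta\mid t\ge0,\ a\in A\}$.

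**Definition 2.3.** Problem (P) is *regular* at $x_0$ if, for every choice of $w_i\in\overline\partial g_i(x_0)$, $i\in I(x_0)$,

$$0\notin\operatorname{co}\bigcup_{i\in I(x_0)}\big(\underline\partial g_i(x_0)+w_i\big). \tag{2.3}$$

Here co stands for the convex hull. For finitely many nonempty compact convex sets $C_i$, grouping terms shows that $\operatorname{co}\bigcup_i C_i$ consists of the sums $\sum_i\mu_ic_i$ with $c_i\in C_i$, $\mu_i\ge0$ and $\sum_i\mu_i=1$. It is therefore compact, being a continuous image of a compact set.

## 3. Necessary and sufficient conditions

### 3.1. Necessity under regularity

**Theorem 3.1** ([8, Theorem 3.2]). *Let $x_0$ be a local solution of* (P) *at which* (P) *is regular. Then $x_0$ is a directional Kuhn-Tucker point.*

*Proof.* Fix $r\in\mathbb R^n$. For $i\in J$ let $w_i$ minimize $\langle r,\cdot\rangle$ on $\overline\partial g_i(x_0)$, and put $C_i=\underline\partial g_i(x_0)+w_i$. By (1.1),

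$$g_i'(x_0,d)\le\max_{c\in C_i}\langle d,c\rangle\quad\text{for all }d\in\mathbb R^n,\text{ with equality for }d=r. \tag{3.1}$$

Let $z$ be a vector of least norm in $K=\operatorname{co}\bigcup_{i\in J}C_i$. For $c\in K$ and $0<t\le1$ we have $\|z+t(c-z)\|^2\ge\|z\|^2$. Expanding, dividing by $t$ and letting $t\downarrow0$ gives $\langle z,c\rangle\ge\|z\|^2$. Hence, by (3.1),

$$g_i'(x_0,-z)\le-\|z\|^2,\qquad i\in J.$$

If $z\ne0$, then for all small $t>0$ the objective and the active constraints are strictly smaller at $x_0-tz$ than at $x_0$, while the inactive constraints stay negative by continuity. This contradicts local optimality. So $z=0$, that is,

$$0=\sum_{i\in J}\mu_ic_i\qquad\text{for some } c_i\in C_i,\ \mu_i\ge0\text{ with }\sum_{i\in J}\mu_i=1. \tag{3.2}$$

By the equality in (3.1),

$$\sum_{i\in J}\mu_i\,g_i'(x_0,r)\ge\sum_{i\in J}\mu_i\langle r,c_i\rangle=0. \tag{3.3}$$

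Finally $\mu_0>0$, since otherwise (3.2) would contradict (2.3). Thus (2.1) holds with $\lambda_i(r)=\mu_i/\mu_0$ for $i\in I(x_0)$ and $\lambda_i(r)=0$ for the other constraints. □

The same lines give some further information.

**Corollary 3.1.** *Let $x_0$ be a local solution of* (P).

(i) *For each $r\in\mathbb R^n$ there are $\mu_i\ge0$, $i\in J$, not all zero, with $\sum_{i\in J}\mu_ig_i'(x_0,r)\ge0$.*

(ii) *If* (P) *is regular at $x_0$, then $x_0$ is a Kuhn-Tucker point.*

(iii) *If* (P) *is regular at $x_0$, then $\lambda(\cdot)$ in* (2.1) *can be taken bounded. If in addition the sets $\overline\partial g_i(x_0)$, $i\in J$, are singletons, it can be taken constant.*

*Proof.* (i) Regularity was not used to reach (3.3).

(ii) The derivation of (3.2) used only the inequality in (3.1), which holds for arbitrary $w_i\in\overline\partial g_i(x_0)$. Again $\mu_0>0$ by (2.3), and division of (3.2) by $\mu_0$ gives (2.2).

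(iii) If $I(x_0)=\emptyset$, then $\lambda\equiv0$. Otherwise put $D_i=\underline\partial g_i(x_0)+\overline\partial g_i(x_0)$ and

$$L=\max_{c\in D_0}\|c\|,\qquad \delta=\min\Big\{\|c\|\ \Big|\ c\in\operatorname{co}\bigcup_{i\in I(x_0)}D_i\Big\}.$$

Each point of this convex hull lies in one of the sets in (2.3), so $\delta>0$. By (3.2),

$$\delta\sum_{i\in I(x_0)}\lambda_i(r)\le\Big\|\sum_{i\in I(x_0)}\lambda_i(r)c_i\Big\|=\|c_0\|\le L. \tag{3.4}$$

If the superdifferentials are singletons, the sets $C_i$ do not depend on $r$, and one relation (3.2) serves for all directions. □

Part (i) is [8, Theorem 3.1]. For conditions of the type (ii) see [9], [12]. Bounds on multipliers also appear in [10].

**Example 3.1.** Let $n=m=1$, $f(x)=\min\{x,2x\}$ and $g_1(x)=-x$. At the solution $x_0=0$ take

$$\underline\partial f(0)=\{0\},\quad\overline\partial f(0)=[1,2],\quad\underline\partial g_1(0)=\{-1\},\quad\overline\partial g_1(0)=\{0\}.$$

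The problem is regular at $0$. The proof selects $w_0=1$ for $r>0$ and $w_0=2$ for $r<0$. Relation (3.2) reads $\mu_0w_0-\mu_1=0$, so $\lambda(r)=w_0$.

On the other hand, (2.1) forces $\lambda(r)\le1$ for $r>0$ and $\lambda(r)\ge2$ for $r<0$. So no constant multiplier exists, and the bound $L/\delta=2$ given by (3.4) cannot be lowered.

**Remark 3.1.** The choice of $w_i$ according to $r$ and the pairing with $r$ in (3.3) come from the proofs of Theorems 2.1(i) and 3.1 in [8]. A vector of least norm is a standard source of descent directions in minimax theory [4] and in quasidifferentiable optimization [3]. Passing from a Fritz John rule to a Kuhn-Tucker rule by excluding $\mu_0=0$ is familiar from smooth programming (see [13], and [1] for an elementary treatment).

**Remark 3.2.** We know of the following earlier routes to Theorem 3.1 or to closely related rules.

(i) The proof in [8] applies the Gordan theorem for convex functions to the majorants in (3.1). This gives an inequality between functions, to which (2.3) does not apply directly. Regularity is therefore converted into a Slater-type condition (RC) in [8, Lemma 3.1], with the help of a second quoted theorem of the alternative [8, Lemma 2.1]. An argument by contradiction then excludes $\mu_0=0$. Working with the vector identity (3.2) dispenses with the Gordan theorem, both lemmas and (RC).

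(ii) One may start from a Kuhn-Tucker rule under (RC), as in [12]. Besides the proof of that rule, one needs [8, Lemma 3.1] to verify (RC) and [8, Theorem 2.1(i)] to reach the directional form.

(iii) M. V. Dolgopolik [9] treats a wider setting, with equality constraints in Banach spaces. He passes from a condition like (2.3) to a Slater-type condition by separation [9, Proposition 3.4], constructs convex subcones of the contingent cone [9, Theorem 3.2], and derives optimality conditions from these. In $\mathbb R^n$ the construction assumes Hadamard directional differentiability. The proof above uses no tangent cones and tests optimality along a single ray.

It is also mentioned in [8] that the Fritz John rule has a simpler proof, with a reference to work with G. M. Lee (see [7]). That comment does not concern the Kuhn-Tucker rule, for the sake of which the longer argument is retained in [8]. We have not been able to consult [7], and our account of [2] and [12] relies on [8] and [9].

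**Remark 3.3.** The least-norm step is the only separation argument in the proof, and it is written out in full. Some step of this strength is unavoidable, because Theorem 3.1 itself contains the strict separation of a point from a compact convex set.

Indeed, let $C\subset\mathbb R^n$ be nonempty, compact and convex, with $0\notin C$. On $\mathbb R^n\times\mathbb R$ take

$$f(x,s)=-s,\qquad g_1(x,s)=\max_{c\in C}\langle x,c\rangle+s^2.$$

With $\underline\partial g_1(0)=C\times\{0\}$ and $\overline\partial g_1(0)=\{0\}$ the problem is regular at the origin. For $r=(0,1)$ we have $f'(0,r)=-1$ and $g_1'(0,r)=0$, so (2.1) fails. By Theorem 3.1 the origin is not a local solution. Hence some feasible $(x,s)$ has $s>0$, and then $\max_{c\in C}\langle x,c\rangle\le-s^2<0$.

### 3.2. Sufficiency under invexity

The converse follows from the usual argument of M. A. Hanson [11], and we claim no novelty for it.

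**Definition 3.1** (see [2], [8]). The functions $g_i$, $i\in J$, are *directionally $\eta$-invex* at $x_0$ on $S$ if one map $\eta:S\to\mathbb R^n$ satisfies

$$g_i(x)-g_i(x_0)\ge g_i'(x_0,\eta(x))\qquad\text{for all }x\in S,\ i\in J.$$

**Theorem 3.2** ([8, Theorem 3.3]). *Let $x_0$ be a directional Kuhn-Tucker point, and let $g_i$, $i\in J$, be directionally $\eta$-invex at $x_0$ on $S$. Then $x_0$ is a global solution of* (P).

*Proof.* Let $x\in S$ and $r=\eta(x)$. The multipliers of the inactive constraints vanish, so (2.1) and invexity give

$$f(x)-f(x_0)\ge f'(x_0,r)\ge-\sum_{i\in I(x_0)}\lambda_i(r)g_i'(x_0,r)\ge-\sum_{i\in I(x_0)}\lambda_i(r)g_i(x)\ge0.\qquad\square$$

Theorems 3.1 and 3.2 together yield the following characterization.

**Corollary 3.2.** *Let* (P) *be regular at $x_0$, and let $g_i$, $i\in J$, be directionally $\eta$-invex at $x_0$ on $S$. Then local optimality, global optimality and the directional Kuhn-Tucker condition at $x_0$ are equivalent.*
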